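# On the Fourier Spectrum of Monotone Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *monotone sampler* is an order-preserving map from $m$ fair coins to $n$ output bits. We prove that the Fourier coefficients of degree $O(\epsilon^{-1}\sqrt m\log(n/\epsilon))$ of the separate output bits determine, within $\epsilon$, the probability of *every* monotone event involving all of them. This carries the theory of Bshouty and Tamon [1996] from product distributions to all distributions satisfying the FKG lattice condition, with no assumption of mixing or weak dependence.

—One algorithm, told nothing about the distribution, learns monotone functions properly and agnostically from $2^{\tilde O(\sqrt n/\epsilon)}$ examples under every FKG distribution.

—Under every FKG distribution, every monotone function has an $\epsilon$-approximating circuit of size $2^{\tilde O(\sqrt n/\epsilon)}$.

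—Under an unknown ferromagnetic Ising model with polynomially bounded parameters, including all low temperatures in that range, learning takes *time* $2^{\tilde O(\sqrt n/\epsilon)}$.

The sample bound holds, with $\sqrt m$ in place of $\sqrt n$, for all monotone samplers. In that generality we prove a lower bound that matches it up to a factor $\log m$ in the exponent.

Categories and Subject Descriptors: F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: FKG distributions, Fourier transform, Ising model, monotone functions, stochastic domination

## 1. Introduction

The Fourier method of Linial, Mansour, and Nisan [1993] learns a function from its low-degree coefficients. Bshouty and Tamon [1996] used it to learn all monotone functions under product distributions in time $2^{\tilde O(\sqrt n/\epsilon)}$, and to approximate them by circuits of that size. The exponent is optimal up to logarithms [Blais et al. 2015]. They also noted that arbitrary distributions require exponentially many examples. To explore the ground in between, they introduced the convex dimension of a distribution and treated known mixtures of product distributions.

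Later work covers general product spaces [Blais et al. 2010; Harms and Yoshida 2022] and distributions described by decision trees [Blanc et al. 2023]. Following a program of Kanade and Mossel [2015], Chandrasekaran, Gaitonde, Moitra, and Vasilyan [2026] obtained time $n^{\tilde O(\sqrt n/\epsilon)}$ for bounded-width Ising models whose dynamics mix rapidly under every pinning. Each of these results needs either few independent pieces or weak dependence.

We show that dependence of any strength is harmless if it respects the order of the cube. The *monotone dimension* of a distribution is the number of fair coins from which a monotone map can generate it approximately. It is $\tilde O(n)$ for every distribution on $\{0,1\}^n$ that satisfies the lattice condition of Fortuin, Kasteleyn, and Ginibre [1971],
$$D(x\vee y)\,D(x\wedge y)\ \ge\ D(x)\,D(y).$$
These *FKG distributions* include ferromagnetic Ising models with arbitrary fields, random-cluster models with $q\ge1$, uniformly random down-sets of a poset, and all their marginals. The monotone dimension is also $\tilde O(n)$ for monotone Bayesian networks on $n$ nodes, and for the outcome of a threshold cascade [Kempe et al. 2003] on any $n$-vertex network. Our results are the following.

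—Under an unknown distribution of monotone dimension $m$, monotone functions are learnable from $\exp(O(\epsilon^{-1}\sqrt m\,\log m\,\log(n/\epsilon)))$ examples. A mixture of $k$ such distributions costs a factor $k$.

—For $n\ge m^4$, at least $\exp(\Omega(\min\{m,\epsilon^{-1}\sqrt m\log n\}))$ examples are necessary.

—The circuit bound of Bshouty and Tamon holds under every FKG distribution, even one with no short description.

—Their time bound holds under every strictly positive FKG distribution whose unnormalized weights can be evaluated, and under unknown ferromagnetic Ising models.

The first result bounds examples only. We do not obtain subexponential time for an arbitrary unknown FKG distribution.

If the sampler is known, the learner can pull the target back to the coins, where it is still monotone. The difficulty is an unknown sampler. Approximating all its output bits at once would require error $1/n$ for each, far below what subexponential descriptions achieve [Bshouty and Tamon 1996, Section 5.3]. We therefore approximate the sampler *in order*. After a few coins are lowered, a sampler lies below every other sampler with the same low-degree spectrum, except with a probability exponentially small in the degree. Monotone events hardly notice the lowered coins.

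Sections 2 and 3 give the definitions. Section 4 proves the main theorem. Sections 5, 6, and 7 treat examples, circuits, and time, in that order.

## 2. The Learning Model

The learner receives independent pairs $(x,f(x))$, where $x$ is drawn from $D$ and $f:\{0,1\}^n\to\{0,1\}$ is monotone. With probability at least $2/3$ it must output $h$ with $\Pr_D[h\ne f]\le\epsilon$. The hypothesis may be randomized. The learner is *proper* if $h$ is a monotone function.

In *agnostic* learning the labels are arbitrary. The goal is then error at most $\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the least error of a monotone function.

## 3. Preliminaries

We write $|x|$ for the $\ell_1$ norm, $I[\cdot]$ for an indicator, and $H$ for entropy in nats. The notation $\tilde O$ hides powers of $\log(mn/\epsilon)$. Throughout, $m,n\ge2$, $\epsilon\le1/2$, and $u$ is uniform on $\{0,1\}^m$. The characters are $\chi_A(u)=\prod_{j\in A}(2u_j-1)$, and $\hat F(A)=E[F\chi_A]$.

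**FACT 3.1** [Bshouty and Tamon 1996]. *A monotone $F:\{0,1\}^m\to\{0,1\}$ satisfies $\sum_{|A|>d}\hat F(A)^2\le\sqrt m/d$.*

Let $D(h)=\Pr_D[h=1]$. The *monotone distance* between $D$ and $D'$ is the maximum of $|D(h)-D'(h)|$ over monotone Boolean $h$. For monotone $f$ and $h$,
$$\Pr_D[f\ne h]=D(f\vee h)-D(f\wedge h),\tag{1}$$
so this error changes by at most twice the monotone distance when $D$ is replaced by $D'$.

*Definition 3.2 (Monotone dimension).* Let $\mathcal M(m,n)$ be the set of laws of $\Phi(u)$, where $\Phi:\{0,1\}^m\to\{0,1\}^n$ is monotone. Then $\mathrm{mdim}_\epsilon(D)$ is the least $m$ for which $D$ is within monotone distance $\epsilon$ of $\mathcal M(m,n)$.

Real seeds can be replaced by coins. Let $v$ be uniform on $(0,1]^k$ and let $\Psi:(0,1]^k\to\{0,1\}^n$ be monotone. For $q=2^b$, round each $v_j$ up to a multiple $\bar v_j$ of $1/q$. Let $u$ consist of $k$ *blocks*, the binary expansions of the integers $q\bar v_j-1$. Then $u$ is uniform on $\{0,1\}^{kb}$, and the *rounding* $\Phi(u)=\Psi(\bar v)$ is monotone.

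**LEMMA 3.3.** *For every monotone $h$, $\Pr[h(\Phi(u))\ne h(\Psi(v))]\le k/q$.*

PROOF. Extend $G=h\circ\Psi$ by zero to points with a zero coordinate. Then $G(\bar v-\mathbf 1/q)\le G(v)\le G(\bar v)$. The laws of the two outer arguments are at total variation distance at most $k/q$. □

For a distribution $D$, let $p_i(s)=\Pr_D[x_i=1\mid x_{<i}=s]$. The *sequential sampler* $X=\Psi(v)$ is defined by
$$X_i=I[v_i>1-p_i(X_{<i})],\qquad i=1,\dots,n.$$
It has law $D$ and meets only prefixes of positive probability. The following is standard; Graham and Grimmett [2006] use it to transfer influence inequalities.

**LEMMA 3.4.** *The sequential sampler of an FKG distribution is monotone, for every order of the coordinates. Hence $\mathrm{mdim}_\epsilon(D)\le n\lceil\log_2(n/\epsilon)\rceil$.*

PROOF. Marginals of FKG distributions are FKG [Ahlswede and Daykin 1978]. For prefixes $s\le t$, the marginal $D_i$ on $i$ coordinates therefore satisfies $D_i(t,1)D_i(s,0)\ge D_i(s,1)D_i(t,0)$. Thus $p_i(s)\le p_i(t)$. Apply induction on $i$, and then Lemma 3.3. □

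## 4. Spectral Lemmas

Fix $0<\delta\le1/\sqrt m$. Obtain $u^-$ from $u$ by changing each 1 to 0 independently with probability $\delta$. One-sided noise of this kind, and its action on characters, appear in Ahlberg et al. [2014] and Lifshitz [2020].

The density of $u^-$ relative to the uniform distribution is $\rho(u)=\prod_j(1-\delta(2u_j-1))$, and $E\rho^2=(1+\delta^2)^m$. By Cauchy–Schwarz,
$$d_{TV}(u^-,u)\le\delta\sqrt m.\tag{2}$$

**LEMMA 4.1.** *Every real function $G$ satisfies*
$$\big\|E[G(u)\mid u^-]\big\|_2^2\le\sum_Ae^{-2\delta|A|}\hat G(A)^2.$$
*For Boolean $F$, the function $SF(u)=E[F(u^-)\mid u]$ is within $e^{-\delta d}$ in $L^2$ of its part of degree at most $d$.*

PROOF. The variables $E[2u_j-1\mid u_j^-]$ are independent and have mean zero. They take the values $1$ and $-(1-\delta)/(1+\delta)$, and their variance is $(1-\delta)/(1+\delta)\le e^{-2\delta}$. Their products over distinct sets $A$ are orthogonal, which gives the first claim. If $G$ is the part of $SF$ above degree $d$, then $\|G\|_2^2=E[G(u)F(u^-)]\le e^{-\delta d}\|G\|_2$. □

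**LEMMA 4.2.** *If $F$ and $G$ are Boolean and $F$ is monotone, then*
$$\Pr[F(u^-)>G(u)]^2\le\sum_{|A|\le d}\big(\hat F(A)-\hat G(A)\big)^2+e^{-2\delta d}.$$

PROOF. Since $F(u^-)=1$ implies $F(u)=1$, the probability equals
$$E\big[F(u^-)\,(F-G)(u)\big]\le\big\|E[(F-G)(u)\mid u^-]\big\|_2.$$
Apply Lemma 4.1 and $\|F-G\|_2\le1$. □

**THEOREM 4.3 (MAIN THEOREM).** *Let $\eta=\epsilon/(4n)$ and $d=\lceil2\epsilon^{-1}\sqrt m\ln(1/\eta)\rceil$. Suppose that monotone maps $\Phi,\Phi':\{0,1\}^m\to\{0,1\}^n$ satisfy*
$$\sum_{|A|\le d}\big(\hat\Phi_i(A)-\hat\Phi'_i(A)\big)^2\le\eta^2\qquad\text{for each }i.$$
*Then the laws of $\Phi(u)$ and $\Phi'(u)$ are at monotone distance at most $\epsilon$.*

PROOF. Take $\delta=\epsilon/(2\sqrt m)$. By Lemma 4.2 and a union bound, $\Phi(u^-)\le\Phi'(u)$ holds in all coordinates, except with probability $\sqrt2\,n\eta\le\epsilon/2$. For monotone $h$, (2) now gives
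$$E\,h(\Phi(u))\le E\,h(\Phi(u^-))+\epsilon/2\le E\,h(\Phi'(u))+\epsilon.$$
Exchange $\Phi$ and $\Phi'$ for the reverse inequality. □

Let $L\le(m+1)^d$ be the number of sets $A$ with $|A|\le d$. The *signature* of $\Phi$ is the list of the $nL$ integers $\lfloor\hat\Phi_i(A)\sqrt L/\eta\rfloor$. Two maps with the same signature satisfy the hypothesis of the theorem. There are at most $e^{K(m,n,\epsilon)}$ signatures, where
$$K(m,n,\epsilon)=nL\ln(4L/\eta)=\exp\!\big(O(\epsilon^{-1}\sqrt m\,\log m\,\log(n/\epsilon))\big).\tag{3}$$

*Remark 4.4.* The theorem is false for total variation distance. Let $\Phi$ output $u$ and, for each $\ell$, a bit that is 1 if $|u|>\ell$, is 0 if $|u|<\ell$, and is $\sigma(u)$ if $|u|=\ell$. Choose $\sigma$ at random, and let $\Phi'$ use $1-\sigma$. For $d=o(m)$ the low-degree spectra are exponentially close with high probability, but the two images are disjoint.

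Sections 6 and 7 need one more estimate. For the sequential sampler, put
$$\xi_j=E\big[|X|\mid v_{\le j}\big]-E\big[|X|\mid v_{<j}\big],\qquad J=\sum_{j=1}^n\|\xi_j\|_2.$$
We bound $J$ by combining the Cauchy–Schwarz step of Bshouty and Tamon with the idea of random pinning [Montanari 2008].

**LEMMA 4.5.** *For a uniformly random order of the coordinates, $EJ\le n\log_2(2n)$.*

PROOF. The estimate $(n/k)(X_1+\dots+X_k)$ of $|X|$ has mean square error at most $n^2/(4k)$ over the random order. Hence $E\sum_{j>k}\|\xi_j\|_2^2\le n^2/(4k)$. By Cauchy–Schwarz, the indices $k<j\le2k$ contribute at most $n/2$ to $EJ$. Sum over $k=1,2,4,\dots$ and add $\|\xi_1\|_2\le n/2$. □

## 5. Learning Monotone Boolean Functions

### 5.1. Learning When the Distribution Is Unknown

A cover of a concept class ordinarily depends on the distribution. The main theorem gives one cover for all distributions of small monotone dimension.

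**THEOREM 5.1.1.** *For all $m,n,k,\epsilon$ there is a set $\mathcal H$ of monotone functions, with $\ln|\mathcal H|\le kK(m,n+1,\epsilon)$, that has the following property. If $D$ is a mixture of $k$ distributions with $\mathrm{mdim}_\epsilon\le m$, and $f$ is monotone, then some $h\in\mathcal H$ has $\Pr_D[h\ne f]\le4\epsilon$.*

*Consequently, minimizing the empirical error over $\mathcal H$ on $O(kK(m,n+1,\epsilon)/\epsilon^2)$ examples gives error at most $\mathrm{opt}+5\epsilon$ under every such $D$.*

PROOF. Consider all tuples $(f,\Phi^1,\dots,\Phi^k)$ of a monotone function and $k$ monotone samplers. The *record* of a tuple is the list of signatures of the $k$ monotone maps
$$u\mapsto\big(\Phi^j(u),\,f(\Phi^j(u))\big)\in\{0,1\}^{n+1}.$$
For each record that occurs, select one tuple and put its function in $\mathcal H$.

Given a tuple, let $h$ be the function selected for its record. The functions $h(x)\vee y$ and $h(x)\wedge y$ of $(x,y)$ are monotone. They coincide on the image of the $j$th map of the selected tuple, where $y=h(x)$. By Theorem 4.3, their probabilities under the $j$th map of the given tuple differ by at most $2\epsilon$. That difference is $\Pr[h(\Phi^j(u))\ne f(\Phi^j(u))]$.

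Now choose $\Phi^j$ to approximate the $j$th component of $D$. By (1), $h$ has error at most $4\epsilon$ under each component, and hence under $D$. The last statement follows from Hoeffding's inequality and a union bound over $\mathcal H$. □

Lemma 3.4 and (3) give the following.

**COROLLARY 5.1.2.** *A single algorithm learns monotone functions properly and agnostically from $k\cdot2^{\tilde O(\sqrt n/\epsilon)}$ examples under every mixture of $k$ FKG distributions.*

This includes every distribution of convex dimension $k$. Neither the components nor their weights need to be known.

### 5.2. Estimating All Monotone Events

The empirical distribution does not estimate all monotone events from a subexponential sample. Under the uniform distribution, the up-closure of such a sample has empirical probability 1 and true probability near 0. The minimum distance method of Yatracos [1985] succeeds.

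**THEOREM 5.2.1.** *If $\mathrm{mdim}_\epsilon(D)\le m$, then $O(K(m,n,\epsilon)/\epsilon^2)$ unlabeled examples suffice to find, with probability $2/3$, a distribution within monotone distance $8\epsilon$ of $D$.*

PROOF. Select one law for each signature. For each pair of selected laws, fix a monotone test that attains their distance. With probability $2/3$, all these tests have empirical frequencies within $\epsilon$ of the truth. Output the selected law $\hat D$ whose largest deviation from these frequencies is least.

Some selected law $D^*$ is within $2\epsilon$ of $D$. So $D^*$, and therefore $\hat D$, deviates by at most $3\epsilon$. The test for this pair shows that $\hat D$ is within $6\epsilon$ of $D^*$. □

### 5.3. Lower Bounds

For a known sampler, Fact 3.1 gives a sample bound $m^{O(\sqrt m/\epsilon)}$ that does not involve $n$. For an unknown sampler, the factor $\log n$ in the exponent of (3) is necessary.

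**THEOREM 5.3.1.** *There is a constant $c>0$ such that, for large $m$, $n\ge m^4$, and $m^{-1/2}\le\epsilon\le c$, learning monotone functions under every distribution in $\mathcal M(m+2,n)$ requires*
$$\exp\!\big(c\min\{m,\ \epsilon^{-1}\sqrt m\ln n\}\big)$$
*examples.*

PROOF. Call the coins $z\in\{0,1\}^m$ and $a,b$. Choose $t=\Theta(\epsilon\sqrt m)$, with $t\le\sqrt m$, so that the *band* $\lfloor m/2\rfloor\le|z|\le\lfloor m/2\rfloor+t$ has probability at least $20\epsilon$. Put
$$W=\Big\lfloor\min\Big\{\frac m2,\frac{m\ln n}{16t}\Big\}\Big\rfloor,\qquad R=\lceil me^{4tW/m}\rceil\le2mn^{1/4}.$$
A random $W$-subset of $[m]$ misses a given set of size at most $t$ with probability at least $(1-2t/m)^W\ge e^{-4tW/m}$. Since $2^me^{-m}<1$, there are $W$-sets $B_1,\dots,B_R$ such that every set of size at most $t$ is missed by one of them.

Choose independent random functions $\sigma_r:\{0,1\}^{B_r}\to\{0,1\}$, and let $s_r=a+b+|z_{B_r}|$. The sampler $\Phi$ outputs $z$, $a\vee b$, and $a\wedge b$. For each $r\le R$, $1\le\ell\le W+1$, and $w\in\{0,1\}$, it also outputs the bit
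$$I[s_r>\ell]+I\big[s_r=\ell,\ a\ne b,\ a\oplus\sigma_r(z_{B_r})=w\big].$$
These bits are slice functions of their variables, so they are monotone. There are at most $n$ outputs in all, and we pad with zeros.

Let $F$ be 1 above the band, 0 below it, and $a$ inside it. We claim that $\Phi(z,a,b)\le\Phi(z',a',b')$ implies $F(z,a,b)\le F(z',a',b')$. The first outputs give $z\le z'$ and $a+b\le a'+b'$. A violation therefore has $z$ and $z'$ in the band, $(a,b)=(1,0)$, and $(a',b')=(0,1)$. Then $z$ and $z'$ differ in at most $t$ places, so they agree on some $B_r$. The output with $\ell=s_r$ and $w=1\oplus\sigma_r(z_{B_r})$ is 1 at the first point and 0 at the second, a contradiction. Hence $F=f\circ\Phi$, where $f$ is the indicator of the up-closure of $\Phi(F^{-1}(1))$.

Suppose the learner sees $N$ examples. Condition a test point on having $z$ in the band and $a\ne b$, an event of probability at least $10\epsilon$. A successful learner has expected conditional error at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

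Except with probability $NR2^{-W}$, no $z_{B_r}$ of the test point equals the corresponding string of an example. In that case $a$ is masked by fresh random bits wherever it occurs, and the learner errs with probability $1/2$. Thus $NR2^{-W}\ge1/5$. Since $R\le2me^{4W/\sqrt m}$ and $W=\Omega(\sqrt m)$, we get $N\ge2^{\Omega(W)}$. □

*Remark 5.3.2.* The lattice condition in Corollary 5.1.2 cannot be weakened to positive correlation of monotone events. Put mass $1/3$ on each of $0^n$, $1^n$, and the uniform distribution on the middle level. Monotone events are positively correlated, yet every labeling of the middle level extends to a monotone function.

## 6. Circuit Approximations under FKG Distributions

**THEOREM 6.1.** *For every FKG distribution $D$ and every monotone $f$, there is a Boolean circuit $h$ of size $2^{\tilde O(\sqrt n/\epsilon)}$ with $\Pr_D[h\ne f]\le\epsilon$.*

We may assume that $n$ is large and $\epsilon\ge n^{-1/2}$, since otherwise a truth table suffices. In this section $\eta=n^{-20}$.

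The circuit will search for a positive witness slightly below its input. We first assign computable weights to witnesses. We then discard conflicting witnesses by local matching, an idea taken from the monotonicity corrector of Lange, Rubinfeld, and Vasilyan [2022].

**LEMMA 6.2.** *There are $r=O(\sqrt n\log n)$ and a weight function $a:\{0,1\}^n\to[0,1]$, computed by a circuit of size $2^{\tilde O(\sqrt n/\epsilon)}$, with the following properties.*

(i) *The total weight is at most 4, the weight of $f^{-1}(0)$ is at most $\eta$, and every nonzero weight is at least $2^{-O(n\log n)}$.*

(ii) *For every set $C$,*
$$\Pr_{x\sim D}\big[f(x)=1,\text{ and no }y\notin C\text{ has }y\le x,\ |x-y|\le r\big]\le6\epsilon+2a(C).$$

PROOF. Order the coordinates so that $J\le n\log_2(2n)$. Let $X$ be the sequential sampler. Let $\Phi$ be its rounding, where $q=2^b$ is the least power of two above $n^2/\eta^2$. By Lemma 3.3, $\Pr[\Phi(u)\ne X]\le\eta^2$. Here $u_i$ denotes the $i$th block. Put $m=nb$, $\delta=\epsilon/\sqrt m$, and $F=f\circ\Phi$.

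*Step 1: A small sampler of witnesses.* Lemma 4.1 gives polynomials $P_0,P_1,\dots,P_n$ of degree $\tilde O(\sqrt n/\epsilon)$ within $\eta^2$ in $L^2$ of $SF,S\Phi_1,\dots,S\Phi_n$. We may round their coefficients to polynomially many bits. For $i\ge1$, $P_i$ depends only on $u_{\le i}$. Define
$$Y_i=I[P_i>\eta],\qquad A=I[P_0>(2n+1)\eta].$$
Call an outcome *good* if $\Phi(u)=X$ and all $n+1$ approximation errors are at most $\eta$. This fails with probability at most $(n+2)\eta^2$.

Consider a good outcome. If $Y_i=1$, then $S\Phi_i>0$, so $X_i=1$. Thus $Y\le X$. If $Y_i=0$, then $S\Phi_i\le2\eta$. Thus $\Pr[\Phi(u^-)\not\le Y\mid u]\le2n\eta$. If $A=1$, then $SF>2n\eta$, so some $u^-$ has both $F(u^-)=1$ and $\Phi(u^-)\le Y$. Hence $f(Y)=1$. If $A=0$, then $SF\le(2n+2)\eta$. Together with (2), these facts give
$$\Pr[A=1,\ f(Y)=0]\le(n+2)\eta^2,\qquad\Pr[f(X)=1,\ A=0]\le2\epsilon.\tag{4}$$

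They also give
$$E|X-Y|\le E\big[|\Phi(u)|-|\Phi(u^-)|\big]+O(n\eta)=E[(1-\rho)|X|]+O(n\eta).$$
The $j$th martingale difference of $\rho$ has squared norm $(1+\delta^2)^{bj}-(1+\delta^2)^{b(j-1)}\le e\epsilon^2/n$. Pairing it with $\xi_j$, we obtain
$$E|X-Y|\le2\epsilon J/\sqrt n+O(n\eta)=O(\epsilon\sqrt n\log n).\tag{5}$$
By Markov's inequality, we can choose $r=O(\sqrt n\log n)$ with $\Pr[|X-Y|>r]\le\epsilon$.

*Step 2: Estimating the probability of a witness.* Given $y$, perform the following trial. For $i=1,\dots,n$, let $t_i$ be the fraction of the $q$ values of $u_i$ that make $Y_i=y_i$, and choose $u_i$ uniformly among them. Return 0 if some $t_i=0$. Otherwise return $A(u)\pi(u)$, where $\pi(u)=\prod_it_i$.

The trial reaches each $u$ with $Y(u)=y$ with probability $2^{-m}/\pi(u)$. Its mean is therefore $\Pr[Y=y,A=1]$. Writing $\nu$ for the law of $Y$, we also get $E[\nu(Y)/\pi(u)]\le1$.

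Let $\kappa=E\ln(\pi(u)/\nu(Y))=H(Y)-\sum_iH(Y_i\mid v_{<i})$. The same expression for $X$ is zero. Replacing $X$ by $Y$ changes each of its two terms by at most $\sum_iH(X_i\oplus Y_i)$. By (5) and concavity of entropy, $\kappa=O(\epsilon\sqrt n\log^2n)$.

The negative part of $\ln(\pi/\nu)$ has mean at most 1. Hence
$$\Pr[\pi(u)>B\nu(Y)]\le\epsilon,\qquad\text{where }B=e^{(\kappa+1)/\epsilon}=2^{O(\sqrt n\log^2n)}.$$

*Step 3: The weights.* Let $a(y)$ be the average of $N=\lceil16nB/\epsilon\rceil$ independent trials. The same randomness serves all $y$: for each trial and block, draw an ordering of the $q$ values and take the first admissible one.

Let $\alpha(y)=\Pr[Y=y,\ A=1,\ \pi\le B\nu(y)]$. If $\alpha(y)\ge\epsilon\nu(y)$, the Chernoff bound gives $a(y)\ge\alpha(y)/2$ except with probability $e^{-2n}$. Markov's inequality and (4) bound the two totals in (i), each with failure probability at most $1/4$. So we can fix the randomness such that these bounds hold and $\alpha\le2a+\epsilon\nu$ everywhere. Then $a$ has a circuit of the stated size, and its values are multiples of $2^{-m}/N$.

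Finally, $\Pr[A=1,\ Y\in C]\le2\epsilon+2a(C)$. Taking $y=Y$, and using (4) and the choice of $r$, proves (ii). □

**FACT 6.3** [Ghaffari 2022]. *Given neighbor queries to a graph with $N$ vertices and maximum degree $\Delta$, a local algorithm can report the partner, if any, of a given vertex in one fixed maximal matching. It uses $\mathrm{poly}(\Delta,\log N)$ time and shared random bits, and is correct on all vertices simultaneously with high probability.*

PROOF OF THEOREM 6.1. Complementing all bits preserves the FKG condition. So Lemma 6.2 also gives weights $a'$ for negative witnesses lying above the input.

Form a weighted bipartite graph, with the support of $a$ on the left and the support of $a'$ on the right. Join $y$ to $z$ if $y\le z$ and $|z-y|\le2r$. Degrees are at most $\Delta=(n+1)^{2r}$. The left vertices with $f=0$ and the right vertices with $f=1$ form a vertex cover $C_0$ of weight at most $2\eta$.

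We construct a light cover $C$ that a small circuit can recognize. Round the weights down to powers of two, which gives $O(n\log n)$ classes. First put in $C$ every vertex having a neighbor more than $\Delta/\eta$ times heavier. This costs $O(\eta)$.

Next, take each pair of a left class and a right class whose weights differ by a factor at most $\Delta/\eta$. Split the vertices of the heavier class into copies of the lighter weight, and compute a maximal matching by Fact 6.3. Put a vertex in $C$ if all its copies are matched. By maximality, this covers all edges between the two classes. Each matching edge uses a different copy of a vertex of $C_0$, so the added weight is $O(\eta)$.

Altogether $C$ has weight $O(\eta n^2\log^2n)\le\epsilon$. After fixing the random bits, membership in $C$ has a circuit of size $2^{\tilde O(\sqrt n/\epsilon)}$.

Let $h(x)=1$ if some left vertex $y\notin C$ has $y\le x$ and $|x-y|\le r$. If some right vertex $z\notin C$ has $z\ge x$ and $|z-x|\le r$, then $h(x)=0$, because $C$ is a cover. Apply (ii) on both sides, adding the points of weight zero to $C$. The error of $h$ is at most $14\epsilon$. Rescale $\epsilon$. □

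## 7. Learning in Subexponential Time

Now let $D(x)=e^{g(x)}/Z$, where $g$ is real-valued and supermodular:
$$g(x\vee y)+g(x\wedge y)\ge g(x)+g(y).$$
We count arithmetic operations and evaluations of $g$. The plan is to recover coins from each example and run the low-degree algorithm on them, as in Furst et al. [1991] and the sampler-inverter method of Chandrasekaran et al. [2026].

### 7.1. Computing Conditional Probabilities

Inverting the sequential sampler requires approximate counting. The problem includes counting independent sets in bipartite graphs, for which Liu and Yin [2026] achieve time $\exp(\tilde O(n^{1/3}))$. A weaker bound is enough here. We prove it for completeness and claim no novelty for it.

**LEMMA 7.1.1.** *The number $Z$ can be approximated within a factor $1\pm\gamma$, with probability $1-\gamma$, in time $2^{\tilde O(\sqrt n)}\mathrm{poly}(1/\gamma)$.*

PROOF. *Step 1: Smoothing.* Let $\lambda=\ln n$ and $\bar g(x)=\max_y(g(y)-\lambda|x-y|)$. This function is supermodular and $\lambda$-Lipschitz. It is computable in polynomial time by submodular minimization [Grötschel et al. 1988]. Its partition function satisfies $Z\le\bar Z\le(1+1/n)^nZ$.

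After subtracting a constant, assume $\bar g(0)=0$. The extension $G$ of $\bar g$ to $\mathbb R^n$ due to Lovász [1983] is concave and $\lambda$-Lipschitz in $\ell_1$. On $[0,1]^n$ it equals $\int_0^1\bar g(I[y>\tau])\,d\tau$.

*Step 2: A concave program.* We express entropy through logistic noise $\ell_i=\ln(v_i/(1-v_i))$, as in perturb-and-MAP methods [Shpakova and Bach 2016]. For functions $P_i$ of $v_{\le i}$, define
$$V(P)=E\Big[G(P)+\sum_i\ell_iP_i-\sum_i(\lambda+|\ell_i|)\,\mathrm{dist}(P_i,[0,1])\Big].$$
This is concave in $P$. Clipping $P$ to $[0,1]^n$ does not decrease it. After clipping, it is an average of its values at the Boolean maps $Y=I[P>\tau]$.

The integral of $\ln(v/(1-v))$ over $[1-p,1]$ is the binary entropy of $p$. Hence $E[\ell_iY_i]\le H(Y_i\mid v_{<i})\le H(Y_i\mid Y_{<i})$, and
$$V(Y)\le E\bar g(Y)+H(Y)\le\ln\bar Z.$$
Equality holds for the sequential sampler $X$ of $e^{\bar g}/\bar Z$.

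*Step 3: Low degree suffices.* Choose a random order of the coordinates. With probability at least $1/2$, $J\le2n\log_2(2n)$. Resampling $v_j$ moves $X$ to a comparable point, at expected distance $E|\xi_j|$. Let $T$ average over resampling each $v_j$ with probability $n^{-1/2}$. Then $\sum_i\|X_i-TX_i\|_1\le J/\sqrt n$.

Let $\Phi$ be the rounding of $X$ with $n^3\le q<2n^3$. Let $P_i$ be the part of $T\Phi_i$ on the characters that meet at most $\sqrt n\ln n$ blocks. By Lemma 3.3 and the damping of the other characters, $\|P_i-TX_i\|_2\le2/n$.

The integrand of $V$ is $2(\lambda+|\ell_i|)$-Lipschitz in $P_i$. Also $\|\ell_i\|_2<2$ and $E(|\ell_i|-\lambda)_+\le2/n$. Therefore
$$V(P)\ge\ln\bar Z-O(\sqrt n\log^2n).$$
The map $P$ has $2^{\tilde O(\sqrt n)}$ coefficients, of Euclidean norm at most $\sqrt n$. Stochastic supergradient ascent maximizes $V$ on this ball within an additive constant, in time polynomial in the dimension. Sampling then estimates the value. By repetition we obtain, with failure probability $2^{-n^2}/100$, a number $U$ such that
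$$Z\le U\le RZ,\qquad R=2^{\tilde O(\sqrt n)}.$$

*Step 4: Improving the ratio.* That self-reducibility allows this is due to Sinclair and Jerrum [1989]. For each prefix $s$, let $Z_s$ be the weight of its extensions. Steps 1–3 supply, on demand, estimates $Z_s\le U_s\le RZ_s$, and we may assume that all are valid.

Put $N=100nR/\gamma^2$. Let $r_s$ be the minimum of 1 and of $NU_t/U_\emptyset$ over all prefixes $t$ of $s$. Then
$$\min\{1,\ NZ_s/(RZ)\}\le r_s\le NRZ_s/Z.$$
Starting at the root, keep each child $s$ of a kept node $t$ with probability $r_s/r_t$. At most $NR$ nodes per level are kept in expectation. The sum of $Z_s/r_s$ over the kept leaves has mean $Z$ and variance
$$\sum_{s\ne\emptyset}Z_s^2\Big(\frac1{r_s}-\frac1{r_{\mathrm{parent}(s)}}\Big)\le\frac{nRZ^2}N=\frac{\gamma^2Z^2}{100}.$$
Abort runs that are much longer than expected, and take a median of independent runs. □

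### 7.2. The Learning Algorithms

**THEOREM 7.2.1.** *Given an oracle for $g$, monotone functions are PAC learnable under $D$ in time $2^{\tilde O(\sqrt n/\epsilon)}$.*

PROOF. Suppose first that the numbers $p_i=p_i(x_{<i})$ are available exactly. Given $x$, draw $v_i$ uniformly from $(1-p_i,1]$ if $x_i=1$, and from $(0,1-p_i]$ otherwise. When $x\sim D$, the vector $v$ is uniform and $\Psi(v)=x$.

Round $v$ to $m=nb$ coins $u$, with $b=\lceil\log_2(n/\epsilon)\rceil$. By Lemma 3.3, the label $f(x)$ equals the monotone function $f(\Phi(u))$ except with probability $\epsilon$. By Fact 3.1, some polynomial in $u$ of degree $\lceil\sqrt m/\epsilon\rceil$ predicts $f(x)$ with mean square error at most $4\epsilon$. Estimating coefficients from $N=2^{\tilde O(\sqrt n/\epsilon)}$ examples gives a polynomial $P$ with mean square error at most $5\epsilon$.

On input $x$, the hypothesis draws $u$ as above and returns $I[P(u)>1/2]$. Its error is at most $20\epsilon$.

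Restrictions of $g$ are supermodular, so Lemma 7.1.1 gives each $p_i$ within $O(\gamma)$. Using these estimates changes the law of $(x,v)$ by $O(n\gamma)$ in total variation. Take $\gamma$ to be a small multiple of $\epsilon/(nN)$, and rescale $\epsilon$. □

**THEOREM 7.2.2.** *Monotone functions are PAC learnable, from random examples alone, in time $\mathrm{poly}(B)\,2^{\tilde O(\sqrt n/\epsilon)}$ under every distribution*
$$D(x)\propto\exp\Big(\sum_{i<j}\beta_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad0\le\beta_{ij}\le B,\quad|\theta_i|\le B.$$
*The learner is told only $n$, $\epsilon$, and $B$.*

PROOF. Let $D_w$ be the model with parameter vector $w$ in the given box. Every $D_w$ is FKG. The divergence $\mathrm{KL}(D\|D_w)$ is convex in $w$ and has minimum zero. Its gradient is the difference between the first and second moments of $D_w$ and those of $D$.

We estimate the moments of $D_w$ by Lemma 7.1.1, and those of $D$ from examples. Projected gradient descent then finds $w$ with divergence at most $\gamma^2$, using $\mathrm{poly}(n,B,1/\gamma)$ steps and estimates of inverse polynomial accuracy. By Pinsker's inequality, $d_{TV}(D,D_w)\le\gamma$.

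Run the algorithm of Theorem 7.2.1 for $D_w$ on $N$ fresh examples from $D$, with $\gamma$ a small multiple of $\epsilon/N$. The change of distribution adds at most $N\gamma$ to its failure probability and $\gamma$ to its error. □

*Remark 7.2.3.* Under an arbitrary unknown FKG distribution, Corollary 5.1.2 and Theorem 6.1 show that subexponential samples and subexponential circuits both suffice. We leave open whether such a circuit can be found in subexponential time.
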